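# Sharp limits of information-theoretic criteria for adjustment sets in causal graphical models with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The selection of backdoor adjustment sets by information-theoretic criteria is studied in linear causal models with hidden variables. Runge (2021) proposed maximizing the adjustment information, characterized the graphs in which one set does so for every distribution, and showed that the maximizer has minimal least-squares variance under Gaussian noise. Here the exact guarantee beyond Gaussian noise is determined. Let $\kappa$ bound the standardized Fisher information of the noise terms. For least squares, double machine learning, and semiparametrically efficient estimation, maximizing the adjustment information loses at most a factor $\kappa^2$ in asymptotic variance. In *every* graph without graphical optimality, *no* criterion that reads the entropies of the observed variables to finite precision can improve this factor. For least squares this holds even with exact entropies. The minimax loss of a graph is therefore either $1$ or $\kappa^2$. For any single noise law $\nu$, the worst-case least-squares loss over all graphs is exactly $\kappa(\nu)^2$, which is $4$ for Laplace noise and infinite for uniform noise.

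## 1 Introduction

A causal graph usually admits many valid adjustment sets, whose estimators can differ greatly in variance. In **previous work**, Henckel et al. (2022) and Rotnitzky and Smucler (2020) showed that without hidden variables one set is best for all distributions, and that with hidden variables such a set need not exist. Smucler et al. (2022) gave a sufficient condition for its existence. Runge (2021), abbreviated R21, ranked sets by a difference of conditional mutual informations, the adjustment information. R21 gave necessary and sufficient conditions for *graphical optimality*, meaning that one set maximizes this quantity for all distributions. Kim et al. (2026) proved that the same conditions characterize uniform optimality for non-parametric estimators, and that deciding them is coNP-complete.

Where graphical optimality fails, the choice has to depend on the distribution. R21 proves that the adjustment information then still selects the best set for least squares in Gaussian models. It leaves open how far this extends (relations (8) and (9) there) and suggests a connection to a Fano-type lower bound on the variance. Kim et al. note that information and non-parametric variance can favor different sets. To our knowledge, the possible size of such a discrepancy has not been determined, nor whether another information-theoretic criterion could avoid it.

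The **main contribution** of this paper is an exact answer for linear models. The adjustment information loses at most a factor $\kappa^2$ (Theorem 1). A matching lower bound holds against all information criteria in every non-optimal graph (Theorem 2). For least squares the factor remains sharp when the noise law is prescribed (Theorem 3). Proofs are given in the Appendix.

### 1.1 Preliminaries and problem setting

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) over observed variables $\mathbf V$, with a cause $X$, an effect $Y$ that descends from $X$, mediators $\mathbf M$, and conditioned variables $\mathbf S$ that do not descend from $X$. Unions are written by juxtaposition. Adjustment sets are understood to contain $\mathbf S$.

Put $\mathbf{forb}=X\cup des(Y\mathbf M)$, and obtain $\mathcal G_0$ from $\mathcal G$ by deleting the directed edges from $X$ into $Y\mathbf M$. A set $\mathbf Z$ is *valid* if it avoids $\mathbf{forb}$ and m-separates $X$ from $Y$ in $\mathcal G_0$ (van der Zander et al., 2019). The family $\mathcal Z$ of valid sets is assumed non-empty.

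With $H$ denoting entropy, maximizing the adjustment information $J_{\mathbf Z}=I_{\mathbf Z;Y|X\mathbf S}-I_{X;\mathbf Z|\mathbf S}$ is the same as minimizing
$$Q_{\mathbf Z}=\exp\{2(H_{Y|X\mathbf Z}-H_{X|\mathbf Z})\}.$$

For a law $\nu$ on $\mathbb R$, let $F(\nu)$ be its Fisher information for location and put $\kappa(\nu)=\mathrm{Var}(\nu)F(\nu)\in[1,\infty]$. This equals $1$ only for Gaussian laws. It is $\pi^2/9$ for the logistic law, $2$ for the Laplace law, and $\infty$ for the uniform law.

**Definition 1 (Linear model).** A linear model on $\mathcal G$ is a system $\mathbf V=\Phi\mathbf V+\Lambda\xi$ with non-singular covariance, where $\Phi$ is supported on the directed edges. The *sources* $\xi_1,\dots,\xi_m$ are independent and centered, with finite variance and entropy. A source may enter the equations of two nodes only if they are joined by a bidirected edge. It is *private* if it enters only one equation. The class $\mathcal M_\kappa(\mathcal G)$ consists of the models with $\kappa(\xi_i)\le\kappa$ for all $i$.

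Let $\beta$ be the total effect of $X$ on $Y$, and put $U=Y-\beta X$. A model is called *faithful* if $\beta\ne0$ and a partial correlation vanishes only when m-separation requires it. The upper bounds below do not use faithfulness, and the lower bounds hold for faithful models.

**Definition 2 (Regret and information criteria).** Let $v_{\mathbf Z}$ be the asymptotic variance of an estimator of $\beta$ that adjusts for $\mathbf Z$. The *regret* of $\mathbf Z$ is $v_{\mathbf Z}/\min_{\mathbf Z'\in\mathcal Z}v_{\mathbf Z'}$.

An *information criterion of precision* $\delta\ge0$ is any rule that receives all entropies $H_{\mathbf W}$, $\mathbf W\subseteq\mathbf V$, each with an error of at most $\delta$, and returns a valid set. It may also use $\mathcal G$, $\kappa$, and the choice of estimator. The *minimax regret* $R_\delta(\mathcal G,\kappa)$ is the infimum, over such rules, of the worst regret over $\mathcal M_\kappa(\mathcal G)$ and all admissible errors.

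Every rule based on conditional mutual informations among the observed variables is an information criterion. No computational restriction is imposed.

## 2 Limits of information criteria

### 2.1 Estimator class

Let $r_{T|\mathbf Z}$ be the residual of the linear regression of $T$ on $\mathbf Z$. We use four *dispersions* of $T$ given $\mathbf Z$:
$$\sigma^2_{T|\mathbf Z}=\mathrm{Var}(r_{T|\mathbf Z}),\qquad \mu_{T|\mathbf Z}=E\,\mathrm{Var}(T|\mathbf Z),\qquad N_{T|\mathbf Z}=\frac{e^{2H_{T|\mathbf Z}}}{2\pi e},\qquad \frac1{F_{T|\mathbf Z}}.$$
Here $F_{T|\mathbf Z}$ is the expected Fisher information of the conditional law. Write $T^\circ=T-E(T|\mathbf Z)$. Three estimators are considered.

- Ordinary least squares (OLS) has influence function $r_{X|\mathbf Z}\,r_{U|\mathbf Z}/\sigma^2_{X|\mathbf Z}$.
- Partially linear double machine learning (DML) has influence function $X^\circ U^\circ/\mu_{X|\mathbf Z}$ (Chernozhukov et al., 2018).
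- An efficient estimator (EFF) in the model $U\perp\!\!\!\perp X\mid\mathbf Z$ has variance $1/E(X^\circ\psi)^2$, where $\psi=-\partial_u\ln p(U|\mathbf Z)$. Indeed, $X^\circ\psi$ is what remains of the score $X\psi$ after projecting out the functions of $(U,\mathbf Z)$ and of $(X,\mathbf Z)$.

The results concern these standard variance expressions. We do not revisit the conditions on nuisance estimation under which they are attained.

**Lemma 1 (Variances as ratios of dispersions).** In a linear model, for every valid $\mathbf Z$,
$$v^{\rm OLS}_{\mathbf Z}=\frac{\sigma^2_{U|\mathbf Z}}{\sigma^2_{X|\mathbf Z}},\qquad v^{\rm DML}_{\mathbf Z}=\frac{\mu_{U|\mathbf Z}}{\mu_{X|\mathbf Z}},\qquad v^{\rm EFF}_{\mathbf Z}=\frac{1/F_{U|\mathbf Z}}{\mu_{X|\mathbf Z}},\qquad Q_{\mathbf Z}=\frac{N_{U|\mathbf Z}}{N_{X|\mathbf Z}}.$$

The first formula is due to Henckel et al. (2022). Statements about EFF always assume sources of finite Fisher information.

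### 2.2 Guarantee for the adjustment information

**Theorem 1 (Upper bound).** For every model in $\mathcal M_\kappa(\mathcal G)$ and every valid $\mathbf Z$,
$$\kappa^{-1}Q_{\mathbf Z}\le v^{\rm OLS}_{\mathbf Z},\,v^{\rm DML}_{\mathbf Z}\le\kappa Q_{\mathbf Z},\qquad \kappa^{-2}Q_{\mathbf Z}\le v^{\rm EFF}_{\mathbf Z}\le Q_{\mathbf Z}.$$
Hence, for all three estimators, every maximizer of $J$ has regret at most $\kappa^2$.

The bound does not depend on the size of the graph. For $\kappa=1$ it recovers the Gaussian result of R21. It also shows that the suggested Fano-type bound points the other way: $Q_{\mathbf Z}$ is an *upper* bound on the efficient variance.

### 2.3 Lower bound in every non-optimal graph

**Example A.** Take the graph with edges $X\to Y$ and $X\leftarrow Z_1\to Z_2\leftrightarrow Y$ (Example E in R21). For large $t$ let
$$Z_1=b_0,\qquad X=Z_1+b_1/t,\qquad Z_2=Z_1+a_0,\qquad Y=X+a_0+a_1/t .$$
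The OLS variance is about $\mathrm{Var}(a_0)/\mathrm{Var}(b_0)$ for $\emptyset$, and it is $\mathrm{Var}(a_1)/\mathrm{Var}(b_1)$ for $Z_1Z_2$.

Start with standard Gaussian sources. Rare outliers can multiply the variance of a source by $\kappa$ while barely changing any entropy. Placed in $b_0$ and $a_1$, they make $\emptyset$ better by a factor $\kappa^2$. Placed in $a_0$ and $b_1$, they make $Z_1Z_2$ better by the same factor.

The main result rests on finding this two-scale structure in an arbitrary non-optimal graph, in a way that controls all valid sets at once.

**Theorem 2 (Lower bound for all information criteria).** Suppose graphical optimality fails for $(\mathcal G,X,Y,\mathbf S)$. Fix one of the three estimators, $1<\kappa<\infty$, $c<\kappa^2$, and $\delta>0$. There are faithful models $P,P'\in\mathcal M_\kappa(\mathcal G)$ with the same coefficients such that

1. $|H_{\mathbf W}(P)-H_{\mathbf W}(P')|\le\delta$ for all $\mathbf W\subseteq\mathbf V$;
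2. every valid set has regret greater than $c$ under $P$ or under $P'$;
3. under $P$, every maximizer of $J$ has regret greater than $c$.

For OLS, statements 1 and 2 can be achieved with $\delta=0$.

**Corollary 1 (Dichotomy).** For each of the three estimators and $1<\kappa<\infty$,
$$\lim_{\delta\downarrow0}R_\delta(\mathcal G,\kappa)=\begin{cases}1&\text{if graphical optimality holds,}\\ \kappa^2&\text{otherwise.}\end{cases}$$
For OLS, $R_0(\mathcal G,\kappa)$ has the same value.

Thus the adjustment information is minimax optimal in every non-optimal graph, although it uses neither $\kappa$ nor the choice of estimator. Without a bound on $\kappa$, no finite-precision information criterion has bounded regret in any such graph.

### 2.4 Prescribed noise laws

Theorem 2 uses specially designed source laws. Now let $\nu$ be any centered non-Gaussian law with unit variance and finite entropy. A *$\nu$-model* is a linear model all of whose sources have law $\nu$.

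**Corollary 2 (Only Gaussian noise gives exact selection).** If graphical optimality fails, then for each of the three estimators there is a faithful $\nu$-model on $\mathcal G$ in which no maximizer of $J$ minimizes the variance.

If the graph may grow, every $\nu$ attains the full factor.

**Theorem 3 (Sharp constant for every noise law).** Let $c<\kappa(\nu)^2\le\infty$ and $\delta>0$. There are a graph and faithful $\nu$-models $P_1,\dots,P_k$ on it, whose entropies $H_{\mathbf W}$ differ pairwise by at most $\delta$, such that

1. the OLS regret of every valid set, averaged over the $k$ models, exceeds $c$;
2. in each model, every maximizer of $J$ has OLS regret greater than $c$.

By Theorem 1, the worst-case OLS regret of the adjustment information over $\nu$-models is therefore exactly $\kappa(\nu)^2$. By statement 1, even randomized criteria of finite precision do no better. For uniform noise the rate of divergence can also be determined.

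**Proposition 1 (Uniform noise).** Over all graphs and all models with at most $m$ sources, each of them uniform, the worst-case OLS regret of a maximizer of $J$ is $\Theta(m^2)$.

## 3 Discussion and Conclusions

The **theoretical results** show that the graphical conditions of R21 mark the exact boundary of the information-theoretic approach in linear models. Where they hold, the graph alone determines a best set. Where they fail, entropies determine it only up to a factor $\kappa^2$, and the adjustment information already achieves this.

The **practical consequence** is that, in a non-optimal graph with markedly non-Gaussian noise, better estimates of mutual information cannot close the gap. One should estimate the variances in Lemma 1 directly, since the lower bounds do not apply to such rules.

The results are **limited** to linear models and a univariate cause. Exact equality of entropies and Theorem 3 are proved for OLS only. **Further research** could determine the sharp constants for DML and EFF under a prescribed noise law, and the constant when both graph and law are fixed.

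## A Further preliminaries

The following standard facts are used.

**(F1)** The following are equivalent in an ADMG (see Richardson, 2003):

- $\mathbf A$ and $\mathbf B$ are m-separated by $\mathbf W$, written $\mathbf A\perp\mathbf B\mid\mathbf W$.
- No walk between them has all its colliders in $\mathbf W$ and all its non-colliders outside $\mathbf W$.
- $\mathbf W$ separates them in the *augmented graph* on $an(\mathbf{ABW})$, where two nodes are adjacent if a path within this set joins them and has only colliders in its interior.

Latent projection preserves m-separation. In a linear model, m-separation implies conditional independence and zero partial covariance.

**(F2)** Suppose each node has a private source and each bidirected edge has a source allowed to enter both endpoints. For fixed source variances, the coefficients that give a faithful model form an open dense set. This is because each partial covariance not forced to vanish is a non-zero rational function of the coefficients (Spirtes et al., 2000, Thm. 3.2).

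**(F3)** We have $F(\nu)=\sup_\psi(E_\nu\psi')^2/E_\nu\psi^2$ over smooth compactly supported $\psi$. The functional $F$ is convex and weakly lower semicontinuous (Huber, 1981, Ch. 4). Moreover, $N(\nu)F(\nu)\ge1$ (Stam, 1959).

**(F4)** Let $\nu$ be centered with unit variance and finite entropy, and let $\nu_K$ be the law of the normalized sum of $K$ independent copies. Then $N(\nu_K)\to1$ (Barron, 1986).

Each of the four dispersions scales quadratically in $T$ and is unchanged when $T$ is replaced by $r_{T|\mathbf Z}$. It cannot increase when $\mathbf Z$ is enlarged (for $1/F$ this follows from convexity). It stays the same if the added variables are m-separated from $T$ given $\mathbf Z$.

Deleting the edges from $X$ into $Y\mathbf M$ turns $Y$ into $U$, and it changes neither $X$ nor any non-forbidden variable. Separations involving $Y$ in $\mathcal G_0$ are therefore statements about $U$.

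A source *feeds* a node $w$ *given* $\mathbf W$ if it has a directed path to $w$ with no node of $\mathbf W$ before the endpoint. Let $\tilde w$ be the total contribution of such paths to $w$. Then $w-\tilde w$ is a linear combination of proper ancestors of $w$ in $\mathbf W$. Hence $\{\tilde w:w\in\mathbf W\}$ has the same linear span as $\mathbf W$.

## B Further theoretical results and proofs

### B.1 Proof of Lemma 1

Work in $\mathcal G_0$. Link two nodes of $\mathbf ZXY$ if a common source feeds both given $\mathbf Z$. A chain of links from $X$ to $Y$ would give a walk that is open given $\mathbf Z$. So $X$ and $Y$ lie in different components.

Split the sources into those feeding the component of $X$ and the rest. Each $\tilde z$, $z\in\mathbf Z$, depends on one block only. Also, $\tilde X$ depends on the first block and $\tilde U$ on the second.

It follows that $r_{X|\mathbf Z}$ and $X^\circ$ are functions of the first block, while $r_{U|\mathbf Z}$, $U^\circ$, and $\psi$ are functions of the second. The second moments in Section 2.1 therefore factorize. Finally, $U\perp\!\!\!\perp X\mid\mathbf Z$ gives $H_{Y|X\mathbf Z}=H_{U|\mathbf Z}$. ∎

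### B.2 Proof of Theorem 1

By Lemma 1 it suffices to show, for $T\in\{X,U\}$,
$$\sigma^2_{T|\mathbf Z}/\kappa\le1/F_{T|\mathbf Z}\le N_{T|\mathbf Z}\le\mu_{T|\mathbf Z}\le\sigma^2_{T|\mathbf Z}.\tag{1}$$

The first inequality uses the data-processing argument of Zamir (1998). Standardize the sources, and replace $T$ by its normalized residual $\langle r,\xi\rangle$ with $|r|=1$. The shift $\xi\mapsto\xi+\theta r$ adds $\theta$ to $T$. It leaves $\mathbf Z$ fixed, because $r$ is orthogonal to the coefficient vectors of $\mathbf Z$. The statistic $(T,\mathbf Z)$ carries at most as much Fisher information about $\theta$ as $\xi$ does, so
$$F_{T|\mathbf Z}\le\sum_i r_i^2F(\xi_i)\le\kappa.\tag{2}$$

Each conditional law of $T$ satisfies $1/F\le N\le\mathrm{Var}$. Since $N_{T|\mathbf Z}$ is the geometric mean of the conditional entropy powers, Jensen's inequality gives the second and third inequalities in (1). The last holds because the conditional mean is the best predictor. ∎

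### B.3 Further Lemmas

**Lemma B.1 (Continuity).**

(a) Let centered random vectors $\xi^t$ with identity covariance converge weakly to such a vector $\xi$, and suppose $H(\xi^t)\to H(\xi)>-\infty$. If $C_t\to C$ and $C$ has full row rank, then $H(C_t\xi^t)\to H(C\xi)$.

(b) Fix the sources. Let $T_t$ and $\mathbf Z_t$ be linear in them, with $r_{T_t|\mathbf Z_t}\to\xi_1$ in $L^2$. Then each dispersion of $T_t$ given $\mathbf Z_t$ converges to the corresponding unconditional dispersion of $\xi_1$. For $1/F$, all $F(\xi_i)$ are assumed finite.

*Proof.* (a) By Gram–Schmidt we may assume that $C_t$ consists of the first rows of a convergent sequence of orthogonal matrices $R_t$. Write $R_t\xi^t=(\zeta_t,\zeta_t')$ with $\zeta_t=C_t\xi^t$, and let $\varphi$ denote standard Gaussian laws. The chain rule gives
$$\mathrm{KL}(\xi^t\|\varphi)=\mathrm{KL}(\zeta_t\|\varphi)+\mathrm{KL}\big((\zeta_t,\zeta'_t)\,\|\,\zeta_t\otimes\varphi\big).$$
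The left side converges to its finite value at the limit. Both terms on the right are weakly lower semicontinuous, so each converges to its value at the limit. The first is a constant minus $H(\zeta_t)$.

(b) Standardize the sources and the residual. Choose orthogonal matrices $R_t\to\mathrm{Id}$ such that the first coordinate $\zeta_t$ of $R_t\xi=(\zeta_t,\zeta'_t)$ is the residual. Then $\mathbf Z_t$ is a function of $\zeta'_t$. So each dispersion lies between that of $\zeta_t$ given $\zeta_t'$ and that of $\zeta_t$ alone.

For $N$, apply (a) to $H(\zeta_t)$ and to $H(\zeta_t|\zeta'_t)=H(\xi)-H(\zeta_t')$. For $F$, combine the first inequality in (2) with lower semicontinuity of $F(\zeta_t)$.

For $\mu$ we must show $E(\zeta_t|\zeta_t')\to0$ in $L^2$. The density of $R_t\xi$ converges in $L^1$ to that of $\xi$, whose coordinates are independent. Hence, for bounded $\chi$, we have $E(\chi(\zeta_t)|\zeta'_t)\to E\chi(\xi_1)$ in $L^1$, and thus in $L^2$. Let $\chi$ be truncation at a level tending to infinity, and use $\zeta_t\to\xi_1$ in $L^2$. ∎

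We turn to the graph. Let $\mathcal H$ be the latent projection of $\mathcal G_0$ onto $X$, $Y$, and the non-forbidden nodes (compare Witte et al., 2020). It keeps the edges among the retained nodes other than $Y$. The retained parents and spouses of $Y\mathbf M$ in $\mathcal G_0$ become parents and spouses of $Y$. In $\mathcal H$, the node $Y$ has no children and $X$ is not an ancestor of $Y\mathbf S$. Until the end of this subsection, graph notions refer to $\mathcal H$.

For a set $\mathbf W$ of non-forbidden nodes, let $\mathbf D_{\mathbf W}$ consist of $Y$ and the nodes joined to $Y$ by a bidirected path inside $an(XY\mathbf{SW})$. Put
$$\mathbf O_{\mathbf W}=\big(\mathbf S\cup\mathbf D_{\mathbf W}\cup pa(\mathbf D_{\mathbf W})\big)\setminus\{Y\},\qquad \mathbf O_0=\mathbf O_\emptyset,\qquad\mathbf O^*=\bigcup_{\mathbf Z\in\mathcal Z}\mathbf O_{\mathbf Z}.$$
The set $\mathbf O_0$ is the one used by Smucler et al. (2022). The set $\mathbf O_{\mathbf W}$ increases with $\mathbf W$. It consists of $\mathbf S$ and the neighbors of $Y$ in the augmented graph on $an(XY\mathbf{SW})$.

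A valid $\mathbf Z$ separates $X$ from $Y$ in its augmented graph, and hence also from the neighbors of $Y$ outside $\mathbf Z$. Thus $X\notin\mathbf O^*$, and (F1) shows that $\mathbf O_0$ and $\mathbf O_{\mathbf Z}$ are valid and that
$$Y\perp X\cup(\mathbf Z\setminus\mathbf O_{\mathbf Z})\mid\mathbf O_{\mathbf Z},\qquad X\perp\mathbf O_{\mathbf Z}\setminus\mathbf Z\mid\mathbf Z.\tag{3}$$
For each dispersion $s$ it follows that
$$s_{U|\mathbf Z}\ge s_{U|\mathbf Z\mathbf O_{\mathbf Z}}=s_{U|\mathbf O_{\mathbf Z}}\ge s_{U|\mathbf O^*},\qquad s_{X|\mathbf Z}=s_{X|\mathbf Z\mathbf O_{\mathbf Z}}\le s_{X|\mathbf O_0}.\tag{4}$$

Consider the condition
$$X\perp\mathbf O^*\setminus\mathbf O_0\mid\mathbf O_0.\tag{$*$}$$
It will turn out to be equivalent to graphical optimality, so it reformulates the conditions of R21 and Kim et al. (2026). The next lemma is the usual comparison argument of Henckel et al. (2022).

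**Lemma B.2 (Optimal graphs).** If $(*)$ holds, then graphical optimality holds, and $\mathbf O^*$ has regret $1$ in every linear model for all three estimators.

*Proof.* By $(*)$ and the validity of $\mathbf O_0$, the node $X$ is separated from $Y\cup(\mathbf O^*\setminus\mathbf O_0)$ given $\mathbf O_0$. So $\mathbf O^*$ is valid and $s_{X|\mathbf O^*}=s_{X|\mathbf O_0}$. Now (4) and Lemma 1 give regret $1$.

Restoring the edge $X\to Y$ only adds $X$ to the neighbors of $Y$. Hence $Y\perp\mathbf Z\setminus\mathbf O_{\mathbf Z}\mid X\mathbf O_{\mathbf Z}$ holds in $\mathcal G$, and the separations not involving $Y$ are unchanged. The steps in (4) then give $I_{\mathbf Z;Y|X\mathbf S}\le I_{\mathbf O^*;Y|X\mathbf S}$ and $I_{X;\mathbf Z|\mathbf S}\ge I_{X;\mathbf O^*|\mathbf S}$ for every distribution consistent with $\mathcal G$. ∎

**Lemma B.3 (Two-scale models).** Suppose $(*)$ fails. Then there are a partition $\mathcal Z=\mathcal Z_0\cup\mathcal Z_1$, with $\mathbf O_0\in\mathcal Z_0$ and $\mathcal Z_1\neq\emptyset$, and a finite list of sources, including four distinct ones $a_0,b_0,a_1,b_1$, with the following property.

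Given $\gamma>0$ and finitely many assignments of positive source variances, there are coefficients $(\Phi_t,\Lambda_t)$ on $\mathcal G$ such that, under each assignment, the models are faithful and, in $L^2$ as $t\to\infty$,
$$r_{X|\mathbf O_0}\to b_0,\qquad r_{U|\mathbf Z}\to a_0\quad(\mathbf Z\in\mathcal Z_0),$$
$$t\,r_{X|\mathbf Z}\to b_1,\qquad t\,r_{U|\mathbf Z}\to\gamma a_1\quad(\mathbf Z\in\mathcal Z_1).$$

*Proof.* **Step 1: a walk from $X$.** By (F1) there is a walk $\omega$ from $X$ to some $v\in\mathbf O^*\setminus\mathbf O_0$ that is open given $\mathbf O_0$. Shorten it so that $X$ occurs only at the start and $\mathbf O^*\setminus\mathbf O_0$ is met only at the end. Its colliders then lie in $\mathbf O_0$, and its non-colliders lie outside $\mathbf O^*$. It avoids $Y$, which has no children and is not in $\mathbf O_0$.

Suppose that the edge after a node $u$ of $\omega$ has an arrowhead at $u$, or that the edge before $u$ is directed out of $u$. Going backwards from $u$, one follows a directed path, possibly of length zero, to $X$ or to a collider. So in both cases $u\in an(XY\mathbf S)$.

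Let $\mathbf C=\bigcup_{\mathbf Z\in\mathcal Z}\mathbf D_{\mathbf Z}\setminus\{Y\}$, so that $\mathbf C\cup pa(\mathbf C)\subseteq\mathbf O^*$. We claim that no step of $\omega$ arrives with an arrowhead at a node of $\mathbf C$. Otherwise consider the first such step, from $u$ to $w$.

- If it is $u\to w$, then $u\in\mathbf O^*$. This is impossible, since $u$ is $X$ or a non-collider.
- If it is $u\leftrightarrow w$, then $u\in an(XY\mathbf S)$, so $u$ lies in every $\mathbf D_{\mathbf Z}$ that contains $w$. Hence $u\in\mathbf C$, and $u$ must be a collider. The preceding step then contradicts our choice.

It follows that no node of $\omega$ before $v$ lies in $\mathbf C$. Moreover, if $v\in\mathbf C$, then the last edge is directed out of $v$, and $v\in an(XY\mathbf S)$.

**Step 2: a disjoint path from $Y$.** The node $v$ belongs to $\mathbf D_{\mathbf Z}\cup pa(\mathbf D_{\mathbf Z})$ for some valid $\mathbf Z$. So $\mathbf D_{\mathbf Z}$ contains a path $Y\leftrightarrow C_1\leftrightarrow\dots\leftrightarrow C_p$ whose node set $\pi=\{C_1,\dots,C_p\}$ satisfies $v\in\mathbf O_\pi$. Take $p$ minimal. Then $p\ge1$, since $v\notin\mathbf O_0$.

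If $v=C_j$ for some $j$, then $v\in an(XY\mathbf S)$ by Step 1, and $C_1,\dots,C_{j-1}$ would already suffice. Hence $\pi$ is disjoint from $\omega$.

Let $\mathcal Z_1$ consist of the valid sets containing $\pi$. It includes the set $\mathbf O_{\mathbf Z}$ just considered. By monotonicity,
$$\mathbf O_{\mathbf Z}\supseteq\mathbf O_0\cup\{v\}\qquad\text{for all }\mathbf Z\in\mathcal Z_1.\tag{5}$$
Since $\mathbf O_{\mathbf O_0}=\mathbf O_0$, the set $\mathbf O_0$ belongs to $\mathcal Z_0=\mathcal Z\setminus\mathcal Z_1$.

In Steps 3 and 4, all unmentioned coefficients are zero and singular covariance is allowed.

**Step 3: the outcome side.** Put sources $h_0,\dots,h_{p-1}$ on the edges of the path, with $a_0=h_0$, and give $Y$ a private source $a_1$. Arrange that
$$U=h_0+\gamma a_1/t,\qquad C_i=h_{i-1}+t\,h_i\quad(i<p),\qquad C_p=h_{p-1}.$$
To realize this in $\mathcal G$, give coefficient $1$ to all directed edges within $XY\mathbf M$. Let $h_0$ enter a spouse of $C_1$ in $Y\mathbf M$, divided by the positive total effect of that node on $Y$.

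If $\mathbf Z\supseteq\pi$, then all $h_i$ lie in the span of $\mathbf Z$, and $r_{U|\mathbf Z}=\gamma a_1/t$. Otherwise let $C_j$ be the first node missing from $\mathbf Z$. The only members of $\mathbf Z$ involving $h_0,\dots,h_{j-1}$ are $C_1,\dots,C_{j-1}$. For these, $C_i/t\to h_i$. Hence $r_{U|\mathbf Z}\to h_0$.

The next step uses different sources and only nodes of $\omega$, so it does not affect these conclusions.

**Step 4: the cause side.** We arrange that $r_{X|\mathbf O_0}\to b_0$, and that $t\,r_{X|\mathbf W}\to b_1$ for every non-forbidden set $\mathbf W\supseteq\mathbf O_0\cup\{v\}$. This suffices by (5), because (3) gives $r_{X|\mathbf Z}=r_{X|\mathbf Z\mathbf O_{\mathbf Z}}$.

*Case 1: $\omega$ starts with $X\to u$.* No descendant of $X$ lies in $\mathbf O_0$. So $\omega$ is a directed path that avoids $\mathbf O_0$. With private sources $b_0,b_1$, set $X=b_0$ and $u=X-b_1/t$, and let each later node copy its predecessor. Then $r_{X|\mathbf O_0}=b_0$. Also, $t\,r_{X|\mathbf W}$ is the residual of $b_1$ on $b_0-b_1/t$, which tends to $b_1$.

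*Case 2: $\omega$ starts with an arrowhead at $X$.* In the subgraph formed by $\omega$, the node $X$ has no child. Give each node and each bidirected edge of this subgraph a source. Cutting $\omega$ at its colliders yields nodes
$$K_0=X,\qquad K_1,\dots,K_q\in\mathbf O_0,\qquad K_{q+1}=v,$$
and sources $\tau_0,\dots,\tau_q$ such that, within the subgraph, $\tau_i$ feeds $K_i$ and $K_{i+1}$ given $\mathbf O_0$.

Choose such a sequence with $q$ minimal. Then the $K_i$ are distinct and $\tau_i$ feeds no other $K_j$, since otherwise the sequence could be shortened. In particular, the $\tau_i$ are distinct.

Choose two feeding paths for each $\tau_i$. Give their directed edges coefficient $1$, and let $\tau_i$ enter their first nodes with coefficient $t^i$. With tildes taken relative to $\mathbf O_0$,
$$\tilde X=\alpha_0\tau_0,\qquad\tilde K_i=\alpha_i'\,t^{i-1}\tau_{i-1}+\alpha_i\,t^i\tau_i\quad(1\le i\le q),\qquad\tilde v=\alpha'_{q+1}\,t^q\tau_q .$$
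The constants are positive path counts that do not depend on $t$. No other node of $\mathbf O_0$ depends on these sources. Rescale the coefficients of $b_0=\tau_0$ so that $\alpha_0=1$. Add $b_1/t$ to $X$, where $b_1$ is a new private source.

Since $t^{-i}\tilde K_i\to\alpha_i\tau_i$ for $1\le i\le q$, we get $r_{X|\mathbf O_0}\to b_0$. The span of $\mathbf W$ contains $\tilde v$ and $\tilde K_1,\dots,\tilde K_q$, and hence successively $\tau_q,\dots,\tau_0$. No member of $\mathbf W$ involves $b_1$. So $r_{X|\mathbf W}=b_1/t$.

**Step 5: non-singularity and faithfulness.** For fixed $t$, add to every node of $\mathcal G$ a new private source with coefficient $\eta$. Let $r_\eta$ be any of the residuals above in the new model. Reusing the old regression coefficients shows that $\mathrm{Var}(r_\eta)\le\mathrm{Var}(r_0)+O(\eta^2)$. Regressing additionally on the new sources turns $r_\eta$ into $r_0$. Therefore
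$$E(r_\eta-r_0)^2=\mathrm{Var}(r_\eta)-\mathrm{Var}(r_0)\to0\qquad(\eta\to0).$$

For $\eta>0$ the covariance is non-singular, so residuals are continuous in all coefficients. Add a source for each bidirected edge and perturb the coefficients using (F2). Make both changes so small that each of the finitely many residuals moves by at most $t^{-2}$ under each variance assignment. ∎

### B.4 Proof of Theorem 2

By Lemma B.2, $(*)$ fails, so Lemma B.3 applies. Define
$$w(a,b)=\frac{\mathrm{Var}(a)}{\mathrm{Var}(b)}\ \text{ for OLS and DML},\qquad w(a,b)=\frac1{F(a)\mathrm{Var}(b)}\ \text{ for EFF}.$$
For fixed source laws, Lemmas 1, B.1(b), and B.3, together with the second part of (4), give
$$v_{\mathbf O_0}\to w(a_0,b_0),\qquad\liminf v_{\mathbf Z}\ge w(a_0,b_0)\ \ (\mathbf Z\in\mathcal Z_0),\qquad v_{\mathbf Z}\to\gamma^2w(a_1,b_1)\ \ (\mathbf Z\in\mathcal Z_1).\tag{6}$$
The same limits hold for $Q$ in place of $v$, with $w(a,b)=N(a)/N(b)$.

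Choose $\gamma<1$ and $1<\kappa'<\kappa''<\kappa$ with $\gamma^2\kappa'^2>c$.

**Source laws.** Let $g$ be standard Gaussian. Let $e$ be independent of $g$, equal to $\pm1$ with probability $\eta/2$ each and to $0$ otherwise.

- The *heavy* law is that of $g+\sqrt{(\kappa'-1)/\eta}\;e$. It has variance $\kappa'$ and, by convexity, Fisher information at most $1$.
- The *rippled* law is obtained by standardizing the density proportional to $e^{-x^2/2}(1+\alpha\cos\ell x)$, where $\alpha^2\ell^2=2(\kappa''-1)$.

Before standardization, the rippled density has score $-x-\alpha\ell\sin(\ell x)/(1+\alpha\cos\ell x)$. As $\ell\to\infty$, its variance tends to $1$ and its divergence from the Gaussian tends to $0$. By the Riemann–Lebesgue lemma, its Fisher information tends to $1+\alpha^2\ell^2/2=\kappa''$. So for large $\ell$ the rippled law has $\kappa'\le F\le\kappa$.

**The two models.** Let all sources be standard Gaussian, except as follows.

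| Estimator | Model | Heavy | Rippled | $w(a_0,b_0)$ | $w(a_1,b_1)$ |
|---|---|---|---|---|---|
| OLS, DML | $P$ | $b_0,a_1$ | none | $1/\kappa'$ | $\kappa'$ |
| OLS, DML | $P'$ | $a_0,b_1$ | none | $\kappa'$ | $1/\kappa'$ |
| EFF | $P$ | $b_0$ | $a_0$ | $\le1/\kappa'^2$ | $1$ |
| EFF | $P'$ | $b_1$ | $a_1$ | $1$ | $\le1/\kappa'^2$ |

Compare each model with the all-Gaussian model that has the same coefficients. Introducing a rippled source preserves the covariance. By data processing, it lowers any $H_{\mathbf W}$ by at most the divergence of that source from the Gaussian. Adding an independent multiple of $e$ to a source raises any $H_{\mathbf W}$ by at most $H(e)$. Neither bound depends on the coefficients.

Fix $\eta$ small and $\ell$ large, so that statement 1 holds for all $t$, and so that under $P$
$$\gamma^2N(a_1)/N(b_1)<N(a_0)/N(b_0).$$
This is possible because all four entropy powers tend to $1$.

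Now take $t$ large. By (6), all sets in $\mathcal Z_1$ have regret greater than $c$ under $P$, and all sets in $\mathcal Z_0$ have regret greater than $c$ under $P'$. By (6) for $Q$, all maximizers of $J$ under $P$ lie in $\mathcal Z_1$. This proves statements 2 and 3.

**Exact equality for OLS.** Keep these coefficients and write $\mathbf V=C\xi$. OLS regrets and faithfulness depend on the sources only through their variances, and both faithfulness and statement 2 survive small changes of the variances. In each of the two models, move the variances slightly to values $1+\rho_i^2\in(1,\kappa')$ such that
$$\sum_iC_{ui}\,\rho_i\,n_i\ne0$$
for every node $u$ and every $n\in\{-2,\dots,2\}^m$ with some $C_{ui}n_i\neq0$. This only requires $(\rho_i)$ to avoid finitely many hyperplanes.

By smoothly truncating a Gaussian, choose a centered, compactly supported law with unit variance and Fisher information at most $\kappa/\kappa'$. With independent $g_i$ of this law and independent copies $e_i$ of $e$, put
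$$\xi_i=g_i+\rho_i\,e_i/\sqrt\eta .$$
These sources have the prescribed variances for every $\eta$, and $\kappa(\xi_i)\le\kappa$.

The $g_i$ are bounded. So for small $\eta$, in both models, the value of a node $u$ determines every $e_i$ with $C_{ui}\ne0$. Hence
$$H_{\mathbf W}=H(C_{\mathbf W}\,g)+H(e)\cdot\#\{i:\ C_{ui}\ne0\text{ for some }u\in\mathbf W\},$$
where $C_{\mathbf W}$ consists of the rows indexed by $\mathbf W$. The right side does not involve $(\rho_i)$, so it is the same in both models. ∎

### B.5 Proofs of Corollaries 1 and 2

*Corollary 1.* Suppose $(*)$ fails, and apply (6) with standard Gaussian sources. For large $t$, the maximizers of $J$ lie in $\mathcal Z_1$ if $\gamma=1/2$ and in $\mathcal Z_0$ if $\gamma=2$. So graphical optimality implies $(*)$, and Lemma B.2 then gives $R_\delta=1$.

In a non-optimal graph, the entropies of $P$ in Theorem 2 are an admissible input for both $P$ and $P'$. Hence $R_\delta\ge\kappa^2$ for $\delta>0$, and for OLS also for $\delta=0$. Conversely,
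$$\ln Q_{\mathbf Z}=2(H_{XY\mathbf Z}-2H_{X\mathbf Z}+H_{\mathbf Z})$$
is known to within $8\delta$. Minimizing it gives $R_\delta\le e^{16\delta}\kappa^2$ by Theorem 1. ∎

*Corollary 2.* Since $N(\nu)<1$, (F4) provides $K$ and $\gamma$ with $1<\gamma^2<N(\nu_K)/N(\nu)$. In Lemma B.3, give $b_1$ the law $\nu_K$ and all other sources the law $\nu$. Splitting $b_1$ into its $K$ summands makes this a $\nu$-model.

By (6) for $Q$, the maximizers of $J$ eventually lie in $\mathcal Z_1$. For each estimator $w(a_0,b_0)=w(a_1,b_1)$, so their regret tends to $\gamma^2>1$. ∎

### B.6 Proof of Theorem 3

The construction uses the idea behind local asymptotic normality: many weak measurements act like one Gaussian measurement with the same total Fisher information (compare Clarke and Barron, 1990). The estimate needed here is proved directly.

We may assume $c\ge1$. Let $\varepsilon=\sqrt{1-s}\,\xi+\sqrt s\,g$, with $\xi\sim\nu$ and $g$ an independent standard Gaussian. By (F3), for small $s>0$ the number $f=F(\varepsilon)\le1/s$ satisfies $f^2>c$. Choose $\lambda$ and $k$ so large that
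$$\Gamma=\frac{1+f\lambda}{1+\lambda/f}\qquad\text{satisfies}\qquad(1-2f/k)\,\Gamma>c.$$

**The graph.** Take $\mathbf S=\emptyset$ and $k$ groups of $n$ pairs $A_{li}\to B_{li}$, together with $X\to Y$. Let $X$ and all $A_{li}$ share a hidden parent $L$, and let $Y$ and all $B_{li}$ share a hidden parent $L'$. The ADMG is the latent projection of this graph. Before projection, the non-causal paths are exactly
$$X\leftarrow L\to A_{li}\to B_{li}\leftarrow L'\to Y.$$
So a set is valid if and only if it contains $A_{li}$ whenever it contains $B_{li}$.

**Reference models.** For now, allow Gaussian sources and set all coefficients between observed nodes to zero. Let $X=L$ and $Y=L'$ be independent standard Gaussians.

Each $A$-node equals $\theta L$ plus an independent noise, and each $B$-node equals $\theta L'$ plus an independent noise. A node is *rough* if its noise is distributed as $\varepsilon$. It is *smooth* if its noise is Gaussian with entropy $H(\varepsilon)$. Call $\theta^2F(\text{noise})$ the *Fisher precision* of the node and $\theta^2/\mathrm{Var}(\text{noise})$ its *linear precision*. Their ratio is $f$ for rough nodes and $1$ for smooth nodes.

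In model $j$, group $j$ has rough $A$-nodes and smooth $B$-nodes. Every other group has smooth $A$-nodes and rough $B$-nodes. In all models, choose $\theta>0$ so that the Fisher precision is $\lambda/n$ for $A$-nodes and $f\lambda/n$ for $B$-nodes.

**Entropies.** Let $\mathbf W$ be a set of $A$-nodes $W_i=\theta_iL+\epsilon_i$ with total Fisher precision $p$. We claim that, uniformly in $\mathbf W$ and $j$ as $n\to\infty$,
$$N_{L|\mathbf W}=\frac1{1+p}+o(1).\tag{7}$$
The conditional score of $L$ is a sum of independent centered terms, so $F_{L|\mathbf W}=1+p$. The lower bound in (7) now follows from (1).

For the upper bound fix $\eta>0$. By (F3), after centering and rescaling, each of the two noise laws admits a bounded function $\psi$ with two bounded derivatives such that $E\psi=0$ and $E\psi'=E\psi^2\ge(1-\eta)F$. Put $p'=\sum_i\theta_i^2E\psi_i'\ge(1-\eta)p$. There are at most $kn$ terms, and $\theta_i=O(n^{-1/2})$. Taylor expansion therefore gives
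$$T:=\sum_i\theta_i\psi_i(W_i)=\sum_i\theta_i\psi_i(\epsilon_i)+p'L+O_{L^2}(n^{-1/2}).$$
The last sum is centered, independent of $L$, and has variance $p'$. Hence
$$N_{L|\mathbf W}\le\mu_{L|\mathbf W}\le E\Big(L-\frac T{1+p'}\Big)^2=\frac1{1+p'}+O(n^{-1/2}).$$
Letting $\eta\to0$ proves (7).

We have $H_{L\mathbf W}=H_L+|\mathbf W|H(\varepsilon)$ and $H_{\mathbf W}=H_{L\mathbf W}-H_{L|\mathbf W}$. The same reasoning applies to $L'$ and the $B$-nodes, which are independent of $L$ and the $A$-nodes. Fisher precisions do not depend on $j$. So for large $n$ all entropies of the $k$ models agree to within $\delta/2$.

**Regrets.** For a valid $\mathbf Z$, let $x_l$ be the fraction of the $B$-nodes of group $l$ that lie in $\mathbf Z$, and put $x=\sum_lx_l$. The corresponding fractions of $A$-nodes are at least $x_l$. The linear residual variance of $L$ or $L'$ is $1/(1+\text{total linear precision})$. So in model $j$,
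$$v^{\rm OLS}_{\mathbf Z}\ge\frac{1+\lambda(x-x_j)}{1+\lambda(x-x_j)+f\lambda x_j}\ge1-\frac{fx_j}{x},$$
with $x_j/x=0$ if $x=0$.

Group $j$ alone is a valid set with variance $1/\Gamma$. The regret of $\mathbf Z$ is thus at least $(1-fx_j/x)\Gamma$. Its average over $j$ is at least $(1-f/k)\Gamma>c$.

By (7),
$$Q_{\mathbf Z}\ge\frac{1+\lambda x}{1+f\lambda x}-o(1),$$
with asymptotic equality for the set of all $A$- and $B$-nodes, where $x=k$. The fraction is strictly decreasing in $x$. So for large $n$ every maximizer of $J$ has $x\ge k/2$, and hence regret at least $(1-2f/k)\Gamma>c$.

**Passing to faithful $\nu$-models.** Fix $n$. Replace every Gaussian source by a normalized sum of $K$ sources of law $\nu$, keeping its variance. Covariances do not change, and all entropies converge as $K\to\infty$ by (F4) and Lemma B.1(a). Finally, add private $\nu$-sources to $X$ and $Y$ and perturb all coefficients using (F2). By Lemma B.1(a) and continuity of the OLS variances, the finitely many strict inequalities above survive. ∎

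### B.7 Proof of Proposition 1

Standardize the sources, so that $\xi$ is uniform on a cube of side $\sqrt{12}$. Each source has entropy power $N_0=6/(\pi e)$.

**Upper bound.** For a unit vector $r$, the projection of the cube onto $r^\perp$ has volume $12^{(m-1)/2}\|r\|_1\le12^{(m-1)/2}\sqrt m$. The entropy of $\langle r,\xi\rangle$ given that projection is therefore at least $\frac12\ln(12/m)$. Thus
$$N_0/m\le N_{T|\mathbf Z}/\sigma^2_{T|\mathbf Z}\le1\qquad\text{for }T\in\{X,U\}.$$
By Lemma 1, the regret of a maximizer of $J$ is at most $(m/N_0)^2$.

**Lower bound.** For $n\ge15$ let
$$T=n^{-1/2}\sum_{i=1}^n\xi_i,\qquad\Delta=(\xi_i-\xi_1)_{i=2}^n,\qquad G=T+\rho\,\xi_0.$$
Then $\sigma^2_{T|\Delta}=1$. Up to a function of $\Delta$, the variable $T$ equals $\sqrt n$ times the sample midrange, whose variance is $6/((n+1)(n+2))$. So $N_{T|\Delta}\le6/n$.

The entropy power inequality gives $N(T)\ge N_0$. Therefore
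$$N_{T|G}=\frac{N(T)\,\rho^2N_0}{N(G)}\ge\frac{N_0^2\rho^2}{1+\rho^2}=N_0^2\,\sigma^2_{T|G}.$$
Choose $\rho$ so that $N_0^2\sigma^2_{T|G}=7/n$. Then $N_{T|\Delta}<N_{T|G}$.

Take an independent copy $(T',\Delta',G')$, and set $X=T$ and $Y=X+T'$. The graph has the edge $X\to Y$ and bidirected cliques on $X\Delta G$ and on $Y\Delta'G'$. It also has edges $G\to\Delta_i'$ and $\Delta_i\to G'$, with coefficient zero. A set is valid if and only if it contains $G$ whenever it meets $\Delta'$, and contains all of $\Delta$ whenever it contains $G'$.

The set $G\Delta'$ has $Q<1$. The following valid sets have $Q\ge1$:

- those with no primed variable;
- those containing both $G$ and $G'$, and hence $\Delta$;
- the set $\Delta G'$, which is the only one containing $G'$ but not $G$.

So every maximizer of $J$ contains $G$ but not $G'$, and its OLS variance is at least $1/\sigma^2_{T|G}$. The set $\Delta G'$ has variance $\sigma^2_{T|G}$. The regret is therefore at least $(N_0^2n/7)^2$, with $2n+2$ sources. By (F2) and Lemma B.1(a), adding a private source to each node and perturbing the coefficients gives a faithful model with $O(n)$ sources and regret of the same order. ∎
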